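# Sharp Limits of Robust-BD and Other Loss-Based Bounded-Influence Methods for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust estimators for generalized linear models are often defined by minimizing an additive loss, such as the robust Bregman divergence (robust-BD). We determine what this costs, relative to solving a general estimating equation, as a function of the number $d$ of parameters. We consider conditionally Fisher-consistent procedures and continuously differentiable losses, for a known exponential family with means in a compact set. Performance is measured through the influence function, and tuning may depend on the design and the true parameter. We construct a design and a contamination radius at which every loss has a maximal asymptotic mean squared error, over linear contrasts, that exceeds that of a simple estimating equation by a factor of order $\sqrt d$. Conversely, on every design and at every radius, some robust-BD estimator is within a factor $O(\sqrt d)$ of the best estimating equation. We also find the cost of the information identity that makes the likelihood ratio-type statistic distribution free. Consider designs with identity information on which an estimating equation has bounded variance and gross-error sensitivity of order $d^{1/2}$. In the worst case, the identity raises the least attainable sensitivity to exact order $d^{3/4}$ for non-binary responses. It raises it to exact order $d$ for binary responses or within the robust-BD class.

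*Key words and phrases:* Bregman divergence, estimating equation, gross-error sensitivity, likelihood ratio-type test, lower bound.

## 1. Introduction

Robust estimators for generalized linear models (GLM) are obtained in two ways. One can solve an estimating equation, as in Krasker and Welsch (1982) and Künsch, Stefanski, and Carroll (1989). One can also minimize a sum of losses, as in Bianco and Yohai (1996) and Cantoni and Ronchetti (2001). Zhang, Guo, Cheng, and Zhang (2014), abbreviated as ZGCZ, widened the second approach to the class of robust Bregman divergences (robust-BD), and allowed the number of parameters to grow. They showed that the likelihood ratio-type statistic $\Lambda_n$ generally has a weighted $\chi^2$ limit. They obtained a $\chi^2$ limit for it only with a non-robust loss, and recommended a Wald-type statistic $W_n$. Their work raises two questions. How much could be gained by enlarging the class of losses further? What would it cost to make $\Lambda_n$ distribution free?

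Existing theory suggests that little is lost by using a loss. In the normal linear model, the Hampel–Krasker estimator minimizes the trace of the asymptotic covariance under a bound on the influence function, and it is the minimizer of a loss; see Krasker (1980) and Hampel et al. (1986). Without an influence bound, Dimitriadis, Fissler, and Ziegel (2022) found an efficiency gap between losses and estimating equations for vector-valued functionals. That gap is absent for a scalar functional such as the conditional mean. On the other hand, Ruppert (1985) showed by example that there need not be a bounded-influence regression estimator whose covariance is smallest in every direction. To our knowledge, no earlier result separates all losses from estimating equations under an influence bound, or gives the dependence of such a gap on the dimension.

We address three issues for a GLM with $d$ parameters, in the influence function framework of Section 2.

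- We construct designs on which every conditionally Fisher-consistent loss is far from optimal. For example, a simple estimating equation can have gross-error sensitivity $O(\sqrt d)$ and efficiency bounded away from zero, while every loss with sensitivity at most $\Gamma$ has efficiency $O(\Gamma/d)$ for some coefficient. The design depends on $\Gamma$. The loss need not be convex or a function of the linear predictor. See Theorem 1.
- We prove matching upper bounds, attained within the robust-BD class. In terms of maximal mean squared error, the worst-case price of using a loss is of exact order $\sqrt d$. No enlargement of the robust-BD class among these losses improves this order. See Theorems 2 and 3.
- We find the further price of calibrating $\Lambda_n$, on designs where a bounded-influence estimating equation has efficiency bounded away from zero. In the worst case the sensitivity must be multiplied by order $d^{1/4}$, and by order $d^{1/2}$ for robust-BD losses or binary responses. Both orders are attained. See Theorems 4 and 5.

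Section 5 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2. Overview of the Procedures Compared

Let $X\in\mathbb R^p$, $\tilde x=(1,x^T)^T$, and $d=p+1$. Given $X=x$, the response $Y$ follows a known one-parameter exponential family with

$$m(x)=E(Y\mid X=x)=F^{-1}(\tilde x^T\beta_0),\qquad \operatorname{var}(Y\mid X=x)=V(m(x)).$$

A *design* consists of the law of $X$ and the value $\beta_0\in\mathbb R^d$. We assume that $m(X)$ lies in a fixed compact subset $\mathcal M$ of the mean space. Write

$$r(y,\mu)=\frac{y-\mu}{\sqrt{V(\mu)}},\qquad z=z(x)=\frac{\tilde x}{\sqrt{V(m(x))}\,F'(m(x))},\qquad \Sigma=E(zz^T),$$

and abbreviate $r(Y,m(X))$ to $r$. The likelihood score at $\beta_0$ is $rz$, and $\Sigma$ is the Fisher information.

### 2.1. Estimating functions

An *estimating function* is a map $g(x,y,\beta)\in\mathbb R^d$ that satisfies the regularity condition A3 in the Appendix and is conditionally Fisher consistent:

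$$E_\beta\{g(x,Y,\beta)\mid X=x\}=0\quad\text{for every }x\text{ and all }\beta\text{ near }\beta_0. \tag{2.1}$$

Thus the equation $\sum_i g(X_i,Y_i,\beta)=0$ is unbiased whatever the covariate law. With $g_0=g(X,Y,\beta_0)$, set

$$H=-E(g_0\,r\,z^T),\qquad \Omega=E(g_0g_0^T).$$

For smooth $g$, differentiating (2.1) gives $H=E(\partial g/\partial\beta^T)$. The influence function and the asymptotic covariance are

$$f(x,y)=-H^{-1}g(x,y,\beta_0),\qquad C=E(ff^T).$$

We measure robustness and precision by

$$\gamma(g)=\sup_{x,y}\|f(x,y)\|,\qquad v_k(g)=\text{the average of the }k\text{ largest eigenvalues of }C.$$

Here $\gamma$ is the gross-error sensitivity. When $\Sigma=I$, we have $C\succeq I$ and hence $\gamma\ge\sqrt d$. In that case $1/v_1$ is the smallest Pitman efficiency of the Wald-type test, relative to the likelihood-based test, over hypotheses on one contrast.

The two measures are combined in

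$$R_\epsilon(g)=\sup_{\|u\|=1}\Big[u^TCu+\epsilon^2\sup_{x,y}\{u^Tf(x,y)\}^2\Big].$$

This is the usual maximal asymptotic mean squared error under a contamination fraction $\epsilon/\sqrt n$ (Rieder (1994)), taken at the worst contrast. Clearly

$$\max(v_1,\epsilon^2\gamma^2)\le R_\epsilon\le v_1+\epsilon^2\gamma^2. \tag{2.2}$$

### 2.2. Losses and the robust-BD

A *loss* is a real function $\rho(x,y,\beta)$ whose gradient in $\beta$ is an estimating function. The quantities $\gamma$, $v_k$, and $R_\epsilon$ of a loss are those of its gradient.

The robust-BD losses of ZGCZ have the form $w(x)\rho_q(y,F^{-1}(\tilde x^T\beta))$, where

$$\frac{\partial\rho_q(y,\mu)}{\partial\mu}=\big[\psi(r(y,\mu))-E_\mu\psi(r(Y,\mu))\big]\,q''(\mu)\sqrt{V(\mu)}. \tag{2.3}$$

Here $q$ is concave, $\psi$ is odd, $w\ge0$ is bounded, and $E_\mu$ denotes expectation when the mean is $\mu$.

Throughout, $\kappa\ge1$ is the constant in (S1.2). It depends only on the response family and on $\mathcal M$.

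## 3. Limits of Loss-Based Estimation

### 3.1. Proposed design

Fix $\mu_0\in\mathcal M$ and take $\beta_0=(F(\mu_0),0,\ldots,0)^T$. For the lower bounds we normalize the link so that

$$\sqrt{V(\mu_0)}\,F'(\mu_0)=1. \tag{3.1}$$

This only multiplies the parameter, and all influence functions, by a constant. It gives $z=\tilde x$.

Let $1\le k\le p/2$, $L\ge\sqrt d$, $B\ge1$, and $0\le\delta\le1/2$. Put $\alpha=k/L^2$, so that $\alpha<1/2$. Take the following independent variables:

- $T\sim\text{Bernoulli}(\alpha)$;
- $\xi=(\xi_1,\xi_2)\in\mathbb R^k\times\mathbb R^{p-k}$, uniform on the sphere of radius $\sqrt p$;
- $\zeta_1\in\mathbb R^k$ and $\zeta_2\in\mathbb R^{p-k}$, uniform on the spheres of radii $\sqrt k$ and $\sqrt{p-k}$.

Define

$$X=(X_{(1)},X_{(2)})=\begin{cases}(1-\alpha)^{-1/2}\big(\sqrt\delta\,\xi_1,\ \xi_2/\sqrt2\big),&T=0,\\[3pt] \alpha^{-1/2}\big(\sqrt{1-\delta}\,\zeta_1,\ \sqrt{B-1/2}\,\zeta_2\big),&T=1.\end{cases} \tag{3.2}$$

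Then $X$ is bounded, $\Sigma=\operatorname{diag}(1,I_k,BI_{p-k})$, and

$$\|X\|^2<p\ \text{ if }T=0,\qquad \|X\|^2\ge \frac p{2\alpha}>p\ \text{ if }T=1. \tag{3.3}$$

For small $\delta$, the rare group $T=1$ carries most of the information on the first $k$ slopes. It also has high leverage on the other slopes.

To see the difficulty, give weight $1$ to the common group and weight $w$ to the rare group. The variance of each of the first $k$ slopes is proportional to

$$\frac{\delta+w^2(1-\delta)}{\{\delta+w(1-\delta)\}^2},$$

which is at least $1/(4\delta)$ when $0\le w\le\delta$. Yet protecting the other slopes forces $w$ to be small. An estimating equation avoids this conflict by weighting the two blocks separately, as is done for partitioned parameters in Hampel et al. (1986, Sec. 4.4). We show that no loss can avoid it.

### 3.2. Lower bound for all losses

**Theorem 1.** *Assume* A1 *in the Appendix and* (3.1). *Let $8\le k\le d/8$, $L\ge\sqrt d$, and $\Gamma>0$. Put $\tau=L^2d/(k\Gamma^2)$, and suppose that $1\le B\le\tau/1600$. On the design* (3.2) *with $\delta=20/\sqrt{B\tau}$, the following hold.*

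(i) *There is an estimating function with $\gamma\le2\kappa L$ and $v_1\le2\kappa$.*

(ii) *For every loss with $\gamma\le\Gamma$, the average asymptotic variance of the first $k$ slopes is at least $\sqrt{B\tau}/160$. In particular,*

$$v_1\ge v_k\ge\frac{\sqrt{B\tau}}{160}.$$

Take $B=1$, $k=8$, and $L=\sqrt d$, so that $\Sigma=I$. The estimating function in (i) has sensitivity of the smallest possible order, and efficiency bounded away from zero. For any loss with $\gamma\le\Gamma$, the test $W_n$ that one of the first eight slopes vanishes has Pitman efficiency $O(\Gamma/d)$. To guarantee a fixed efficiency with a loss, one must therefore accept sensitivity of order $d$ in place of $\sqrt d$.

**Remark 1.** The proof of (ii) also covers every estimating function of the form $s(x,y,\beta)\tilde x$ with $s$ scalar, whether or not it is a gradient. This includes the conditionally unbiased estimators of Mallows and Schweppe type.

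**Remark 2.** When $\Sigma=I$, the self-standardized sensitivity $\sup\|C^{-1/2}f\|$ lies between $\gamma/\sqrt{v_1}$ and $\gamma$. The separation between $\sqrt d$ and $d$ at fixed efficiency thus holds for that measure as well.

### 3.3. A matching robust-BD estimator

In (2.3), take $\psi=\tanh$ and

$$q''(\mu)=-\frac{E_\mu\{r(Y,\mu)\psi(r(Y,\mu))\}}{V(\mu)\operatorname{var}_\mu\{\psi(r(Y,\mu))\}}. \tag{3.4}$$

For a $d\times d$ matrix $M$ and $t>0$, take the weight

$$w_M(x)=\{1+\|Mz(x)\|^2/t^2\}^{-1/2}\,\mathrm I\{m(x)\in\mathcal M\}. \tag{3.5}$$

ZGCZ used weights of this shape in their simulations. Here $M$ is chosen by an equation of Hampel–Krasker type.

**Theorem 2.** *Assume* A1 *and* A2 *in the Appendix, and $\Sigma\preceq BI$. Suppose that some estimating function has $\gamma\le L$ and $v_1\le K$. Put $\Gamma_0=2\kappa^2L$, let $\Gamma\ge\Gamma_0$, and put $\tau_k=\Gamma_0^2d/(k\Gamma^2)$. Then there is a robust-BD loss, given by* (3.4)–(3.5), *with $\gamma\le\Gamma$ and with the following properties for all $k=1,\ldots,d$.*

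(i) $v_k\le\kappa K(1+\tau_k)$.

(ii) *If $\Gamma\ge\Gamma_0\sqrt{KB}$, then also $v_k\le\kappa K(1+\sqrt{KB\tau_k})$.*

Theorem 1 with $B=\tau/1600$ shows that the order in (i) cannot be improved. For bounded $K$, it also shows that the order in (ii) is exact for $1\le B\le\tau/1600$. When $k$ is proportional to $d$, $\tau_k$ is bounded. This explains why the classical trace criterion, which is the case $k=d$, does not reveal the gap.

### 3.4. The price in mean squared error

The next result removes the tuning constants from the comparison.

**Theorem 3.** *Assume* A1 *in the Appendix.*

(i) *For every design satisfying* A2, *every $\epsilon>0$, and every estimating function $g$, there is a robust-BD loss with $R_\epsilon\le6\kappa^4\sqrt d\,R_\epsilon(g)$.*

(ii) *Assume* (3.1), *and let $d\ge1600$ and $\epsilon=d^{-1/2}$. There is a design with bounded covariates on which some estimating function has $R_\epsilon\le6\kappa^2$, while every loss has $R_\epsilon\ge\sqrt d/320$.*

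## 4. Limits of Likelihood Ratio-Type Inference

### 4.1. Calibrated losses

Consider the hypothesis $A\beta_0=b_0$, where $A$ is a $k\times d$ matrix of rank $k$. The statistic $\Lambda_n$ is twice the difference between the restricted and unrestricted minima of the total loss. Under smoothness and consistency conditions, its null limit is a weighted sum of $k$ independent $\chi_1^2$ variables. The weights are the eigenvalues of

$$(AH^{-1}A^T)^{-1}AH^{-1}\Omega H^{-1}A^T;$$

see Heritier and Ronchetti (1994) and Theorem 3(i) of ZGCZ. They equal one for every hypothesis exactly when $\Omega=H$.

A distribution-free calibration should not depend on the covariate law. Both $\Omega$ and $H$ are linear in that law. Hence requiring $\Omega=H$ for the given law, and for its mixtures with small point masses, amounts to

$$E(g_0g_0^T\mid X=x)=-E(g_0r\mid X=x)\,z(x)^T\quad\text{for every }x. \tag{4.1}$$

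We call a loss *calibrated* if it satisfies (4.1). A common constant factor in the weights can be removed by rescaling the loss, which leaves $f$ unchanged.

The conditions in Theorem 3(ii) of ZGCZ force $g_0$ to be a multiple of the likelihood score. Calibration does not require this. The generator (3.4) gives a calibrated loss with bounded $\psi$ whenever $w$ takes only the values $0$ and $1$. It is a pointwise version of the scale corrections in Schrader and Hettmansperger (1980) and Adimari and Ventura (2001). The real constraint lies in the treatment of leverage.

### 4.2. Sharp bounds for calibrated losses

**Theorem 4.** *Assume* A1 *in the Appendix and* (3.1). *Let $1\le k\le p/2$ and $L\ge\sqrt d$. The design* (3.2) *with $B=1$ and $\delta=0$ has $\Sigma=I$, and admits an estimating function with $\gamma\le2\kappa L$ and $v_1\le2\kappa$. On this design, every calibrated loss has the following properties.*

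(i) $v_k\ge L^2p/(2k\gamma^2)$.

(ii) *If $k=1$, then $\gamma\ge L(p/2)^{1/4}$.*

(iii) *If $k=1$, and the loss is a robust-BD loss or the response is binary, then $\gamma\ge L(p/2)^{1/2}$.*

Parts (ii) and (iii) hold however much efficiency is given up. All three bounds have the right order.

**Theorem 5.** *Under the assumptions and with the notation of Theorem* 2, *the following hold.*

(i) *Suppose that the response has at least three support points, and that $\Gamma\ge3\Gamma_0\sqrt{KB}\,d^{1/4}$. Then there is a calibrated loss with $\gamma\le\Gamma$ and $v_k\le\kappa K(1+9KB\tau_k)$ for all $k$.*

(ii) *For every response family, there is a calibrated robust-BD loss with $\gamma\le4\Gamma_0KB\sqrt d$ and $v_1\le4\kappa K$.*

*Both losses satisfy* (2.1), *and the analogue of* (4.1), *at every parameter value.*

### 4.3. Comparison of $W_n$ and $\Lambda_n$

Consider the designs with $\Sigma=I$ that admit an estimating function with $\gamma\le2\kappa\sqrt d$ and $v_1\le2\kappa$. Table 1 gives the exact worst-case orders over these designs as $d$ grows, by Theorems 1, 2, 4, and 5. The test $W_n$ is available in every row. The $\chi^2$ calibration of $\Lambda_n$ is available in the last two.

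**Table 1.** Worst-case orders. In the last column, $\Gamma$ exceeds a sufficiently large constant multiple of the entry in the middle column.

| Class of procedures | Least $\gamma$ | Least $v_1$ subject to $\gamma\le\Gamma$ |
|---|---|---|
| Estimating functions | $d^{1/2}$ | $1$ |
| All losses, or robust-BD losses | $d^{1/2}$ | $1+d/\Gamma$ |
| Calibrated losses, non-binary response | $d^{3/4}$ | $1+(d/\Gamma)^2$ |
| Calibrated robust-BD losses, or calibrated losses for a binary response | $d$ | $1$ |

## 5. Discussion

The theorems are inequalities for influence functions and asymptotic covariances, explicit in $d$. They are not finite-sample risk bounds, and the numerical constants have not been optimized. As in Hampel's problem, the constructions are tuned to the design and to $\beta_0$, and the lower bounds allow the same knowledge. The constructed losses need not be convex, so their interpretation refers to consistent local minimizers.

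The lower bounds concern a single fit whose whole coefficient vector is protected. They do not cover a fit that bounds the influence on one chosen contrast only. Nor do they cover losses that are Fisher consistent only after averaging over a known covariate law.

Finally, the design (3.2) is bounded for each $p$, but contains leverage points that are not outliers. Suppose instead that the covariate coordinates are bounded and the eigenvalues of $\Sigma$ are bounded below, uniformly in $p$, as in the diverging-dimension theory of ZGCZ. Then (3.4), with $w$ the indicator of the covariate support, already gives $\gamma=O(\sqrt d)$ and $v_1=O(1)$. Our examples concern the situation in which the weight must act on the uncontaminated data.

# Appendix

## S1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. For an event $\mathcal E$, $E(U;\mathcal E)=E\{U\,\mathrm I(\mathcal E)\}$. All projections are orthogonal.

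**Condition A:**

A1. The response has density $\exp\{y\vartheta-b(\vartheta)\}$ with respect to a known nondegenerate measure $\nu$, with $\vartheta$ in the interior of the natural parameter space. The link $F$ is a three times continuously differentiable bijection from the mean space onto $\mathbb R$, and $F'\ne0$.

A2. $m(X)\in\mathcal M$ almost surely, and $\Sigma$ is finite and nonsingular.

A3. The map $g$ is measurable. For each $x$ there is a neighborhood of $\beta_0$ on which $g$ is continuous in $\beta$, is bounded in norm by a polynomial in $|y|$, and satisfies (2.1). Also, $E\|g_0\|^2<\infty$ and $H$ is nonsingular.

We need two bounded functions of the response. With $\psi=\tanh$, let

$$c_1(\mu)=E_\mu\{r(Y,\mu)\psi(r(Y,\mu))\},\qquad c_2(\mu)=\operatorname{var}_\mu\{\psi(r(Y,\mu))\}.$$

Both are positive and smooth. Put $J=c_1^2/c_2$ and

$$\phi(y,\mu)=\frac{c_1(\mu)}{c_2(\mu)}\big[\psi(r(y,\mu))-E_\mu\psi(r(Y,\mu))\big].$$

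Then

$$E_\mu\phi=0,\qquad E_\mu(\phi r)=E_\mu\phi^2=J(\mu)\in(0,1]. \tag{S1.1}$$

The robust-BD loss with generator (3.4) and weight $w$ has $g_0=-w\phi z$.

Now suppose that $\nu$ has at least three support points. Choose disjoint intervals $D_1,D_2,D_3$ of positive measure. Let $\pi_i(\mu)=P_\mu(Y\in D_i)$ and $e_i(\mu)=E_\mu(Y\mid Y\in D_i)$. The $e_i$ are distinct. Let $\eta(y,\mu)$ be the function

$$\frac{e_3-e_2}{\pi_1}\mathrm I(y\in D_1)+\frac{e_1-e_3}{\pi_2}\mathrm I(y\in D_2)+\frac{e_2-e_1}{\pi_3}\mathrm I(y\in D_3),$$

divided by its standard deviation. It is smooth in $\mu$, with $E_\mu\eta=E_\mu(\eta r)=0$ and $E_\mu\eta^2=1$. For a binary response put $\eta=0$. Define

$$\kappa=\sup_{\mu\in\mathcal M}\,\sup_y\,\max\Big\{\frac1{J(\mu)},\ \frac{|\phi(y,\mu)|}{J(\mu)},\ |\eta(y,\mu)|\Big\}<\infty. \tag{S1.2}$$

In particular, $|\phi|\le\kappa$ for $\mu\in\mathcal M$. Unless stated otherwise, $J$, $\phi$, and $\eta$ are evaluated at $\mu=m(X)$.

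## S2 Proofs of Main Results

For an estimating function, put $a(x)=E(fr\mid X=x)$. The definition of $H$ and the conditional Cauchy–Schwarz inequality give

$$E(az^T)=I,\qquad \|a\|\le\gamma,\qquad E(aa^T)\preceq C. \tag{S2.1}$$

### Proof of Theorem 1

Two lemmas are needed. The first rests on the symmetry of a Hessian, as does Osband's principle in Fissler and Ziegel (2016).

**Lemma 1.** *For every loss there is a scalar function $h$ such that $E(g_0r\mid X=x)=-h(x)z(x)$. Consequently $H=E(hzz^T)$, and $a=hMz$ for the symmetric matrix $M=H^{-1}$.*

*Proof:* Fix $x$, and let $p_\theta$ be the response density with mean $F^{-1}(\theta)$. For $\beta$ near $\beta_0$, define

$$\ell(\beta,\theta)=\int\{\rho(x,y,\beta)-\rho(x,y,\beta_0)\}\,p_\theta(y)\,d\nu(y).$$

By A1, A3, and dominated convergence, $\ell$ and $\ell_\theta=\partial\ell/\partial\theta$ are continuously differentiable. By (2.1), the partial gradient $\nabla_\beta\ell$ vanishes when $\theta=\tilde x^T\beta$.

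The function $\beta\mapsto\ell(\beta,\tilde x^T\beta)$ therefore has gradient $\ell_\theta(\beta,\tilde x^T\beta)\tilde x$. This gradient is continuously differentiable, so its Jacobian

$$\tilde x(\nabla_\beta\ell_\theta)^T+\ell_{\theta\theta}\,\tilde x\tilde x^T$$

is symmetric. As $\tilde x\neq0$, the vector $\nabla_\beta\ell_\theta$ is a multiple of $\tilde x$. At $(\beta_0,\tilde x^T\beta_0)$ it equals $E(g_0r\mid X=x)/\{\sqrt{V(m(x))}F'(m(x))\}$. ■

**Lemma 2.** *Let $\xi$ be uniform on the sphere of radius $\sqrt l$ in $\mathbb R^l$, and let $\Pi$ be a projection of rank $j\ge3$. Then $E\|\Pi\xi\|^{-2}\le1/(j-2)$.*

*Proof:* Write a standard normal vector as $G=\|G\|\xi/\sqrt l$, with $\|G\|$ independent of $\xi$. Then

$$\frac1{j-2}=E\|\Pi G\|^{-2}=\frac l{l-2}\,E\|\Pi\xi\|^{-2}.\qquad■$$

We first prove part (i), for every design of the form (3.2). Put

$$a_0(x)=\big(1,\ x_{(1)}\mathrm I(\|x_{(1)}\|\le L),\ 2x_{(2)}\mathrm I(\|x\|^2\le p)\big)\in\mathbb R^d.$$

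For all $x$, we have $\|a_0(x)\|^2\le\max(1+4p,\,1+L^2)\le4L^2$. Under (3.2) the first indicator equals one, and the second equals $1-T$. Hence

$$E(a_0z^T)=I,\qquad E(a_0a_0^T)=\operatorname{diag}(1,I_k,2I_{p-k}).$$

Take $g=-a_0(x)\phi(y,F^{-1}(\tilde x^T\beta))$. By (S1.1), $H=J(\mu_0)I$ and $f=a_0\phi/J(\mu_0)$. Thus $\gamma\le2\kappa L$, and $C=E(a_0a_0^T)/J(\mu_0)\preceq2\kappa I$.

For part (ii), note that

$$\alpha\Gamma^2=d/\tau,\qquad \delta\le1/(2B). \tag{S2.2}$$

Let $S\subset\mathbb R^d$ be the coordinate subspace of the first $k$ slopes, and let $v$ be their average asymptotic variance. Suppose, for a contradiction, that

$$v<\frac{\sqrt{B\tau}}{160}=\frac1{8\delta}. \tag{S2.3}$$

The argument has four steps.

*Step 1: the function $h$ is small on the rare group.* By Lemma 1, $a=hMz$ with $M$ symmetric and invertible. Order the eigenvalues of $M$ by decreasing modulus. Multiplying $h$ and dividing $M$ by a positive constant, we may assume that the $\lceil d/2\rceil$th eigenvalue has modulus one.

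Let $U$ be the span of the first $\lceil d/2\rceil$ eigenvectors. Let $Q$ be the projection onto the span of the last $d-\lceil d/2\rceil+1$ eigenvectors. Let $\Pi$ be the projection onto the intersection of $U$ with the coordinate subspace of the last $p-k$ slopes. Then

$$\|Mz\|\ge\|\Pi z\|,\qquad |z^TQMz|\le\|z\|^2,\qquad \operatorname{tr}Q\ge d/2.$$

Since $8\le k\le d/8$, we also have $\operatorname{rank}\Pi-2\ge d/2-k-3\ge d/4$.

By (S2.1), $|h|\le\Gamma/\|\Pi z\|$. Let $u\in S$ be a unit vector. Given $T=1$, $u^Tz$ depends only on $\zeta_1$, and $\Pi z$ depends only on $\zeta_2$. Their independence, Lemma 2, and (S2.2) yield

$$E\{h^2(u^Tz)^2;T=1\}\le\Gamma^2(1-\delta)\,\frac{\alpha}{B-1/2}\cdot\frac4d\le\frac8{B\tau}. \tag{S2.4}$$

*Step 2: the function $h$ is not small on the common group.* By (S2.1), $\operatorname{tr}Q=E(z^TQa)$. Since $\alpha\Gamma^2B=dB/\tau\le\operatorname{tr}Q/4$,

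$$|E(z^TQa;T=1)|\le\Gamma\,(\alpha E\|Qz\|^2)^{1/2}\le(\alpha\Gamma^2B\operatorname{tr}Q)^{1/2}\le\tfrac12\operatorname{tr}Q.$$

When $T=0$, (3.3) gives $|z^TQa|\le|h|\,\|z\|^2\le d|h|$. Therefore

$$E(|h|;T=0)\ge\frac{\operatorname{tr}Q}{2d}\ge\frac14. \tag{S2.5}$$

*Step 3: the matrix $M$ is large on a three-dimensional subspace.* The block of $C$ corresponding to $S$ has trace $kv$. So at least $k/2\ge4$ of its eigenvalues are at most $2v$. Imposing one linear constraint, we obtain a three-dimensional subspace $S_0\subset S$ with two properties: for each unit $u\in S_0$, $u^TCu\le2v$, and the intercept coordinate of $Mu$ is zero.

Fix such a $u$. We have $E\{(u^Ta)(u^Tz)\}=1$. By (S2.1) and (S2.3), the event $T=0$ contributes at most $(2v\delta)^{1/2}\le1/2$. Since $u^Ta=h\,(Mu)^Tz$, the Cauchy–Schwarz inequality and (S2.4) give

$$\frac12\le E\big[\{(Mu)^Tz\}\,h\,(u^Tz);T=1\big]\le\{(Mu)^T\Sigma Mu\}^{1/2}\Big(\frac8{B\tau}\Big)^{1/2}.$$

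Writing $Mu=(0,b_1,b_2)$ in the blocks of (3.2), we conclude that

$$\|b_1\|^2+B\|b_2\|^2\ge B\tau/32. \tag{S2.6}$$

*Step 4: the common group produces a large variance.* When $T=0$, we have $(Mu)^Tz=(Du)^T\xi$, where the linear map $D:S_0\to\mathbb R^p$ is

$$Du=(1-\alpha)^{-1/2}\big(\sqrt\delta\,b_1,\ b_2/\sqrt2\big).$$

By (S2.2) and (S2.6), $\|Du\|^2\ge\delta B\tau/32$ for every unit $u\in S_0$.

Let $\Pi_0$ be the projection onto the range of $D$, which has dimension three. Let $u_1,u_2,u_3$ be an orthonormal basis of $S_0$. Then

$$6v\ge\sum_{i=1}^3E\{(u_i^Ta)^2;T=0\}\ge\frac{\delta B\tau}{32}\,E(h^2\|\Pi_0\xi\|^2;T=0).$$

By the Cauchy–Schwarz inequality, Lemma 2, and (S2.5),

$$E(h^2\|\Pi_0\xi\|^2;T=0)\ge\frac{\{E(|h|;T=0)\}^2}{E\|\Pi_0\xi\|^{-2}}\ge\frac1{16}.$$

Hence $v\ge\delta B\tau/3072=20\sqrt{B\tau}/3072>\sqrt{B\tau}/160$. This contradicts (S2.3). ■

The loss entered this proof only through the conclusion of Lemma 1. That conclusion is immediate when $g=s\tilde x$, which proves Remark 1.

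### Proof of Theorem 2

Let $a$ be the function in (S2.1) for the given estimating function. Thus $E(az^T)=I$, $\|a\|\le L$, and $E(aa^T)\preceq KI$. We use a matrix form of the Cauchy–Schwarz inequality.

**Lemma 3.** *Let $\omega(X)$ be bounded and almost surely positive, with $E(1/\omega)<\infty$. Then $\{E(\omega zz^T)\}^{-1}\preceq E(aa^T/\omega)$.*

*Proof:* Put $M=\{E(\omega zz^T)\}^{-1}$. Expanding the product gives

$$0\preceq E\{\omega(a/\omega-Mz)(a/\omega-Mz)^T\}=E(aa^T/\omega)-M.\qquad■$$

First, we choose the matrix in (3.5) by the convex duality argument familiar from Hampel's problem (Rieder (1994)). Let $t=\Gamma/\kappa$, so that $2\kappa L/t=\Gamma_0/\Gamma\le1$. On the space of all $d\times d$ matrices, define

$$\Phi(M)=E\{Jt(t^2+\|Mz\|^2)^{1/2}\}-\operatorname{tr}M.$$

Since $\operatorname{tr}M=E(a^TMz)$, we have $\Phi(M)\ge(t/\kappa-L)E\|Mz\|$. By A2, $M\mapsto E\|Mz\|$ is a norm. The differentiable function $\Phi$ therefore has a minimizer $M$, and its gradient vanishes there. With $w=w_M$, this says

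$$M=\{E(Jwzz^T)\}^{-1}. \tag{S2.7}$$

In particular, $M$ is symmetric and positive definite.

The robust-BD loss with this weight has $H=M^{-1}$ and $f=w\phi Mz$. Since $w\|Mz\|\le t$ and $w\le1$,

$$\gamma\le\kappa t=\Gamma,\qquad C=M\,E(Jw^2zz^T)\,M\preceq M.$$

Almost surely, $1/w=w(1+\|Mz\|^2/t^2)\le1+w\|Mz\|^2/t^2$. Lemma 3 with $\omega=Jw$ gives

$$C\preceq M\preceq\kappa(KI+N),\qquad N=t^{-2}E(w\|Mz\|^2aa^T). \tag{S2.8}$$

Second, we bound the trace of $N$. By (S2.7), $\operatorname{tr}M=E(Jw\|Mz\|^2)$. Hence $\operatorname{tr}N\le\kappa L^2\operatorname{tr}M/t^2$. Taking traces in (S2.8) gives $\operatorname{tr}M\le\kappa Kd+\operatorname{tr}M/4$. It follows that

$$\operatorname{tr}N\le\frac{4\kappa^2L^2Kd}{3t^2}\le Kk\tau_k.$$

By (S2.8), $v_k\le\kappa(K+\operatorname{tr}N/k)$. This proves (i).

Third, we bound the Frobenius norm of $N$. Using $w\|Mz\|\le t$,

$$\|N\|_F^2=t^{-2}E(w\|Mz\|^2a^TNa)\le\frac Lt\,E(\|Mz\|\,\|Na\|)\le\frac{L\sqrt{KB}}t\,\|M\|_F\|N\|_F.$$

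By (S2.8), $\|M\|_F\le\kappa(K\sqrt d+\|N\|_F)$. Put $\sigma=\Gamma_0\sqrt{KB}/\Gamma$, which is at most one in case (ii). Then

$$\|N\|_F\le\frac\sigma2\big(K\sqrt d+\|N\|_F\big),$$

and so $\|N\|_F\le\sigma K\sqrt d$. Finally,

$$v_k\le\kappa\big(K+\|N\|_F/\sqrt k\big)\le\kappa K\big(1+\sqrt{KB\tau_k}\big).\qquad■$$

### Proof of Theorem 3

For part (i), we may assume that $R=R_\epsilon(g)$ is finite. By (2.2), Theorem 2 applies with $K=R$ and $L=\sqrt R/\epsilon$. Choose $\Gamma=\Gamma_0d^{1/4}$, so that $\tau_1=\sqrt d$. By Theorem 2(i) and (2.2), the resulting loss has

$$R_\epsilon\le\kappa R(1+\sqrt d)+4\kappa^4R\sqrt d\le6\kappa^4\sqrt d\,R.$$

For part (ii), apply Theorem 1 with $k=8$, $L=\sqrt d$, $\Gamma^2=d^{3/2}/320$, and $B=\sqrt d/40$. Then $\tau=40\sqrt d$ and $1\le B=\tau/1600$. The estimating function in Theorem 1(i) has $R_\epsilon\le2\kappa+4\kappa^2\le6\kappa^2$.

A loss with $\gamma>\Gamma$ has $R_\epsilon\ge\epsilon^2\Gamma^2=\sqrt d/320$. A loss with $\gamma\le\Gamma$ has $R_\epsilon\ge v_1\ge\sqrt d/160$. ■

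### Proof of Theorem 4

The estimating function was constructed in the proof of Theorem 1(i). Consider a calibrated loss, and assume without loss of generality that $\gamma<\infty$.

By Lemma 1 and (4.1), $E(g_0g_0^T\mid X)=hzz^T$. Hence $g_0=-sz$ almost surely, for a scalar $s=s(X,Y)$ with

$$E(s\mid X)=0,\qquad E(sr\mid X)=E(s^2\mid X)=h. \tag{S2.9}$$

The Cauchy–Schwarz inequality gives $h^2\le h$, so $0\le h\le1$. Thus $0\prec H\preceq I$ and $C=M=H^{-1}\succeq I$. Since $f=sMz$,

$$\gamma^2\ge E(\|f\|^2\mid X)=h\|Mz\|^2\ge h\|z\|^2. \tag{S2.10}$$

By (3.3),

$$h\le2\alpha\gamma^2/p\quad\text{when }T=1. \tag{S2.11}$$

For part (i), let $u$ be a unit vector in the coordinate subspace of the first $k$ slopes. As $\delta=0$, $u^Tz$ vanishes when $T=0$. So $u^THu\le2\alpha\gamma^2/p$, and

$$u^TCu\ge\frac1{u^THu}\ge\frac{L^2p}{2k\gamma^2}.$$

This holds on a subspace of dimension $k$, which proves (i).

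For part (ii), $k=1$ and $E|u^Tz|=\sqrt\alpha$. When $T=1$, (S2.10) and (S2.11) give

$$\|a\|=h\|Mz\|\le\gamma\sqrt h\le\gamma^2(2\alpha/p)^{1/2}.$$

Therefore

$$1=E\{(u^Ta)(u^Tz)\}\le\gamma^2\alpha\,(2/p)^{1/2}.$$

Since $\alpha=L^{-2}$, this proves (ii).

For part (iii), we first show that $h$ takes only one nonzero value.

- For a binary response, every function of $Y$ with mean zero is a multiple of $r$. Then (S2.9) gives $s=hr$ and $h^2=h$.
- For a robust-BD loss, $m(X)$ is constant on this design, so $s=w(X)s_0(Y)$ for a fixed function $s_0$. Nonsingularity of $H$ implies $Es_0^2>0$. Now (S2.9) reads $w^2Es_0^2=wE(s_0r)$. So $w$, and hence $h$, takes only one nonzero value.

In both cases $h\in\{0,h_0\}$ for some $0<h_0\le1$, and therefore $M\succeq I/h_0$. Since $u^THu>0$, the event $\{T=1,\ h=h_0\}$ has positive probability. On this event, (S2.10) and (3.3) give

$$\gamma^2\ge h_0\|Mz\|^2\ge\frac{\|z\|^2}{h_0}\ge\frac p{2\alpha}=\frac{L^2p}2.\qquad■$$

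### Proof of Theorem 5

Let $a$ be as in the proof of Theorem 2. For part (i), put $t=\Gamma/(3\kappa)$.

First, we choose the weight. Let $\mathcal K$ be the compact convex set of symmetric positive semidefinite matrices with $\|M\|_F\le2\kappa K\sqrt d$. Define

$$\Psi(M)=\{E(Jw_M^2zz^T)\}^{-1}.$$

This map is continuous on $\mathcal K$ by dominated convergence. Lemma 3 gives

$$\Psi(M)\preceq\kappa(KI+N_M),\qquad N_M=t^{-2}E(\|Mz\|^2aa^T).$$

For $M\in\mathcal K$, the assumption on $\Gamma$ yields

$$\operatorname{tr}N_M\le\frac{L^2B\|M\|_F^2}{t^2}\le\frac{9K^2B\,\Gamma_0^2\,d}{\Gamma^2}\le K\sqrt d. \tag{S2.12}$$

So $\|\Psi(M)\|_F\le\kappa(K\sqrt d+\operatorname{tr}N_M)\le2\kappa K\sqrt d$. By Brouwer's theorem, $\Psi$ has a fixed point $M$, which is positive definite. Put $\omega=w_M^2$. Since $z\ne0$, we have $0<\omega(x)<1$ whenever $m(x)\in\mathcal M$.

Second, we construct the loss. If $\omega(x)=0$, put $s=0$. Otherwise, for every $\mu$ in the mean space, put

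$$s(x,y,\mu)=\omega(x)\phi(y,\mu)+\lambda(x,\mu)\eta(y,\mu),$$

where $\lambda$ is the unique positive root of

$$\lambda^2+2\lambda\,\omega\,E_\mu(\phi\eta)=J(\mu)\,\omega(1-\omega).$$

The discriminant is positive, so $\lambda$ is smooth in $\mu$. By (S1.1) and the properties of $\eta$,

$$E_\mu s=0,\qquad E_\mu(sr)=E_\mu s^2=J(\mu)\,\omega. \tag{S2.13}$$

Define

$$\rho(x,y,\beta)=-\int_{F^{-1}(0)}^{F^{-1}(\tilde x^T\beta)}\frac{s(x,y,\mu)}{\sqrt{V(\mu)}}\,d\mu.$$

By (S2.13), this loss is conditionally Fisher consistent and calibrated at every parameter value. At $\beta_0$ it has $g_0=-sz$ and $H=\Omega=M^{-1}$, so $C=M$. By (S2.12),

$$v_k\le\kappa(K+\operatorname{tr}N_M/k)\le\kappa K(1+9KB\tau_k).$$

Third, we bound the sensitivity. The triangle inequality gives

$$\lambda=\{E_\mu(s-\omega\phi)^2\}^{1/2}\le\sqrt{J\omega}+\omega\sqrt J\le2\sqrt\omega.$$

Hence $|s|\le3\kappa w_M$ at $\mu=m(x)$, and $\|f\|=|s|\,\|Mz\|\le3\kappa t=\Gamma$. This proves (i).

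For part (ii), put $t=2LB\sqrt d$. Use the generator (3.4) and the weight

$$w(x)=\mathrm I\{\|z(x)\|\le t,\ m(x)\in\mathcal M\}.$$

Since $w^2=w$, (S1.1) shows that this loss is calibrated at every parameter value. Markov's inequality gives $P(\|z\|>t)\le Bd/t^2$. For a unit vector $u$, it follows that

$$\begin{aligned}1=E\{(u^Ta)(u^Tz)\}&\le\big[K\,E\{w(u^Tz)^2\}\big]^{1/2}+L\{B\,P(\|z\|>t)\}^{1/2}\\&\le\big[K\,E\{w(u^Tz)^2\}\big]^{1/2}+\tfrac12.\end{aligned}$$

Thus $H=E(Jwzz^T)\succeq I/(4\kappa K)$, and $C=H^{-1}\preceq4\kappa KI$. Finally,

$$\gamma=\sup_{x,y}\|w\phi H^{-1}z\|\le4\kappa^2Kt=4\Gamma_0KB\sqrt d.\qquad■$$
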